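# The Memory–Regret Trade-Off in Robust Contextual Linear Bandits with Many Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

A robust contextual linear bandit adds one unknown offset per arm to a shared linear model. With $d$ features and $K\ge d$ arms it has $d+K$ parameters, but the algorithms of Zhu and Kveton (2022) store about $dK$ numbers. We determine how much regret it costs to store less. Consider bounded parameters, bounded contexts fixed in advance, and $n\ge d^3K$ rounds. If the agent keeps $S$ bits between rounds, and $S$ exceeds $d^2+K$ by a polylogarithmic factor, then the minimax regret is
$$\tilde\Theta\big(\sqrt{Kn}+K\sqrt{dn/S}\big).$$
With at most $K/16$ bits, it is linear in $n$. The upper bound is attained by a new algorithm that stores a short sketch of the average context of each arm. We also prove a corresponding lower bound on the Bayes regret in the original Gaussian model, using history-dependent contexts and a longer polynomial horizon.

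## 1 Introduction

In a *contextual linear bandit*, an agent repeatedly sees a feature vector for each of $K$ arms, pulls one arm, and receives a noisy reward that is linear in its features. Features rarely describe an arm completely. Zhu and Kveton (2022) therefore add an unknown offset to each arm and call the result a *robust contextual linear bandit*. They prove an $\tilde O(\sqrt{(d+K)n})$ Bayes regret bound and show that the offsets need not increase the run time much.

The offsets do increase the memory. A linear bandit algorithm keeps about $d^2$ numbers and a multi-armed bandit algorithm keeps about $K$. The algorithms for the combined model keep about $dK$, because they store the average context at which each arm was pulled. In a recommender system with a large catalog, this is a whole feature vector of learned state per item, kept in order to estimate one scalar. It is natural to ask whether about $d^2+K$ numbers would do.

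We show that they would not, and we find the rate at which memory is exchanged for regret. Our contributions, all for $K\ge d$, are as follows.

First, for bounded contexts that are fixed in advance and $n\ge d^3K$, every agent with $S\ge K$ bits has worst-case regret $\Omega(\sqrt{Kn}+K\sqrt{dn/S})$ (Theorem 1).

Second, we give an algorithm that matches this bound up to logarithmic factors whenever $S\ge C(d^2+K\log n)\log^2 n$ (Theorem 2). It needs no gap, diversity, or spectral assumption. This is the harder direction, because the algorithm must correct each offset for changes in the shared estimate without knowing the contexts at which that offset was learned.

Third, we prove a Bayes regret lower bound of order $K\sqrt{dn/(S+K\log n)}$ in the Gaussian model of Zhu and Kveton (Theorem 3). It uses contexts that depend on past rewards, and it holds when $n\ge C(dK)^4$ and $S+K\log n\le c\,dK$.

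## 2 Related Work

The model is a special case of the hybrid linear model of Li et al. (2010), whose algorithm also stores cross terms between the shared features and each arm. We know of no earlier result on whether these terms are needed.

Sketched linear bandits (Kuzborskij et al., 2019) save memory by truncating the Gram matrix, and their regret depends on the discarded spectrum. We keep the $d\times d$ matrices and compress the cross terms. Dagan et al. (2019) and Sharan et al. (2019) prove lower bounds for streaming regression with $o(d^2)$ bits. Our trade-off lies above $d^2$ bits, where those bounds do not apply. Without contexts, a constant number of words gives nearly optimal regret (Liau et al., 2018), although memory matters when the number of batches is also limited (Huang et al., 2026).

We use several known ideas. Elimination over independent levels is due to Auer (2002) and Chu et al. (2011). Bounding the number of updates by the growth of a determinant follows Abbasi-Yadkori et al. (2011). The sketches are subspace embeddings (Sarlós, 2006) with limited independence (Clarkson and Woodruff, 2009). The way we protect them from adaptivity is related to sketch switching (Ben-Eliezer et al., 2020). One of our matrices is built by online row sampling (Cohen et al., 2016). Goranci et al. (2026) analyze such sampling on adaptive streams through an evolving normalization, and our Lemma 5 is a simple one-sided instance of that idea. Lemma 1 adapts the standard information bound for the index problem (Kremer et al., 1999; Nayak, 1999).

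## 3 Robust Contextual Linear Bandits with Bounded Memory

We write $[n]=\{1,\dots,n\}$, $a^+=\max\{a,0\}$, and $\|z\|_M^2=z^\top Mz$. The letters $c$ and $C$ denote positive absolute constants. The notation $\tilde O$, $\tilde\Omega$, $\tilde\Theta$ hides powers of $\log n$. Throughout, $2\le d\le K\le n$.

In round $t\in[n]$, the agent sees contexts $x_{i,t}\in\mathbb R^d$ with $\|x_{i,t}\|\le1$, pulls an arm $I_t\in[K]$, and observes
$$y_t=\mu_{I_t,t}+\epsilon_t,\qquad \mu_{i,t}=x_{i,t}^\top\theta+v_i .$$
The noise terms $\epsilon_t$ are independent $\mathcal N(0,1)$. The regret is
$$R(n)=\mathbb E\Big[\sum_{t=1}^n\big(\max_i\mu_{i,t}-\mu_{I_t,t}\big)\Big].$$

An *$S$-bit agent* carries a state in $\{0,1\}^S$ from one round to the next, starting from a fixed state. Its pull is a randomized function of $t$, the state, and the current contexts. Its next state is a randomized function of these, the pull, and the reward. Our lower bounds also allow the agent a random string $\omega$ that it can reread for free. Our algorithm uses only fresh coins.

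We study two kinds of environments.

* An **oblivious instance** consists of parameters with $\|\theta\|\le1$ and $|v_i|\le1$, and a context sequence, all fixed before round 1. The *minimax regret* $R^*(n,S)$ is the infimum over $S$-bit agents of the supremum of $R(n)$ over these instances.
* A **Gaussian environment** draws $\theta\sim\mathcal N(0,I_d)$ and $v_i\sim\mathcal N(0,\sigma_0^2)$ independently. It chooses contexts using only the history and its own independent randomness. Here $R(n)$ also averages over the parameters and is the *Bayes regret*.

### 3.1 Discussion

The algorithm RoLinUCB of Zhu and Kveton (2022) predicts $\mu_{i,t}$ by
$$w_i\bar y_i+(x_{i,t}-w_i\bar x_i)^\top\hat\theta .$$
Here $\bar y_i$ and $\bar x_i$ are the average reward and context over past pulls of arm $i$, and $w_i\in[0,1]$ is a shrinkage weight. Their analysis of RoLinUCB conditions on the history. It therefore gives Bayes regret $O(\sqrt{Kn}\log n)$ in every Gaussian environment with $\sigma_0\le1$.

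The vectors $\bar x_i$ account for the $dK$ stored numbers. If $\hat\theta$ never changed, the scalar $\bar x_i^\top\hat\theta$ would suffice for this prediction. The whole vector is kept because the agent cannot foresee the directions in which $\hat\theta$ will move. Our bounds say that about $r$ numbers per arm let the agent follow about $r$ new directions. After that it must learn all $K$ offsets again, and this can happen $d/r$ times.

## 4 Estimation

Fix a memory parameter $r\in[d]$. Let $\Lambda=\lceil20\log n\rceil$ and $L=\lceil\frac12\log_2n\rceil$. The agent runs one *predictor* for each level $\ell\in[L]$. This section describes the predictor at level $\ell$, for which we set
$$N=4^\ell\Lambda,\qquad q=4^{-\ell}.$$

Context coordinates are rounded toward zero to multiples of $n^{-2}$. Rewards are clipped to $[-\Lambda,\Lambda]$ and rounded in the same way. In Sections 4 and 5 and Appendix A, $x$ and $y$ denote the rounded values.

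### 4.1 Shared and Per-Arm Statistics

The predictor keeps regression statistics $M$ and $b$, initially $I_d$ and $0$, and sets $\hat\theta=M^{-1}b$. It also keeps a matrix $P$, initially $I_d$, which changes through occasional rank-one *insertions*. Decisions to pull use $P$ and never use $M$ or $b$.

An *epoch* ends after $r$ insertions. A subscript $\circ$ denotes a value saved at the start of the current epoch. The subspace $V=\operatorname{range}(P-P_\circ)$ has dimension at most $r$. Let $A$ be $P_\circ^{-1/2}$, rounded finely enough that
$$\tfrac34\|z\|_{P_\circ^{-1}}^2\le\|Az\|^2\le\tfrac43\|z\|_{P_\circ^{-1}}^2\qquad\text{for all }z. \tag{1}$$

Each arm has one *record*. At the start of an epoch, all records are replaced by empty ones. A new record makes two independent random choices:

* A *sketch matrix* $G\in\{\pm s^{-1/2}\}^{s\times d}$, where $s=C_1(r+\Lambda)$ for a large absolute integer $C_1$. Its signs are uniform and $4(r+\Lambda)$-wise independent.
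* Whether it is *marked*, which happens with probability $r/K$.

A record is *full* after $N$ *filling* pulls of its arm. Let $\bar x$ and $\bar y$ be their average context and reward. Through running sums, every record stores $GA\bar x$ and the average $\bar\delta$ of the residuals $y-x^\top\hat\theta_\circ$, each rounded to a multiple of $n^{-2}$. Only marked records also store $\bar x$ and $\bar y$.

### 4.2 Prediction and Uncertainty from a Sketch

Suppose that arm $i$ has a full record, and let $h=x_{i,t}-\bar x$. The predictor may not know $h$, but it knows $GAh$. It computes
$$\tau_{i,t}^2=\min_{u\in V}\Big\{\|GA(h-u)\|^2+\|u\|_{P^{-1}}^2\Big\}. \tag{2}$$
With $u$ the minimizer, its estimate is
$$\hat\mu_{i,t}=\bar\delta+x_{i,t}^\top\hat\theta_\circ+u^\top(\hat\theta-\hat\theta_\circ). \tag{3}$$
The vector $u$ is the part of $h$ in the directions learned during this epoch. The estimate applies the new parameter to $u$ and the old parameter to $h-u$.

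### 4.3 Memory Efficiency

Each insertion will add $\gamma hh^\top$ to $P$, where $\|h\|\le2$ and $\gamma$ is a power of two in $[1/(8\Lambda),4^\ell]$. Since $4^\ell\le4n$, we always have
$$I_d\preceq P\preceq17n^2I_d. \tag{4}$$
So $O(\log n)$ bits per entry of $A$ suffice for (1). Every stored statistic has magnitude $\mathrm{poly}(n)$ and is an integer multiple of a known unit of size at least $1/\mathrm{poly}(n)$. It can therefore be stored exactly in $O(\log n)$ bits.

The matrix $G$ is generated by a random polynomial of degree less than $4(r+\Lambda)$ over a binary field with at least $sd$ elements. Its seed takes $O((r+\Lambda)\log n)$ bits.

If some predictor ever has more than $2r+\Lambda$ marked records, the agent *gives up* and pulls arm 1 from then on. Since $d\le K$, all $L$ predictors together use
$$O\big((d^2+K(r+\log n))\log^2n\big)\ \text{bits}. \tag{5}$$

## 5 Algorithm

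A predictor is *offered* a set of arms. It either pulls one of them, which ends the round, or returns estimates for all of them.

**Algorithm 1.** Predictor at level $\ell$, offered $\mathcal A\subseteq[K]$ in round $t$.

1. **Fill.** If some arm in $\mathcal A$ has a record that is not full, pull the first such arm and add the observation to its record.
2. **Probe.** Otherwise, if some $i\in\mathcal A$ has $\tau_{i,t}^2>2/N$, pull the first such arm and observe $y$.
   * If its record is marked, set $M\leftarrow M+hh^\top$ and $b\leftarrow b+h(y-\bar y)$.
   * Draw $\xi_t\sim\mathrm{Bernoulli}(q)$. If $\xi_t=1$, the record *expires*.
   * If it expires and is marked, make the insertion $P\leftarrow P+\gamma hh^\top$. Here $\gamma$ is the largest power of two such that $\gamma\le4^\ell$ and $\gamma\|h\|_{P^{-1}}^2\le1/\Lambda$.
   * If this was the $r$-th insertion of the epoch, start a new epoch. Otherwise, replace an expired record by an empty one.
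3. **Predict.** Otherwise, return $\hat\mu_{i,t}$ for all $i\in\mathcal A$ and leave the state unchanged.

**Algorithm 2.** SketchElim in round $t$.

1. Set $\mathcal A=[K]$.
2. For $\ell=1,\dots,L$, offer $\mathcal A$ to predictor $\ell$. If it pulls, end the round. Otherwise, remove from $\mathcal A$ every arm whose estimate is more than $60\cdot2^{-\ell}$ below the largest estimate.
3. If no predictor pulled, pull the first arm in $\mathcal A$ and ignore the reward.

Each round takes time polynomial in $d$, $K$, and $\log n$.

## 6 Regret Analysis

**Theorem 1 (lower bound).** *If $n\ge d^3K$, then for every $S\ge0$,*
$$R^*(n,S)\ge c\sqrt{Kn\Big(1+\frac{dK}{S+K}\Big)} .$$
*If $S\le K/16$, then $R^*(n,S)\ge n/16$.*

**Theorem 2 (upper bound).** *For every $r\in[d]$, SketchElim uses the memory in (5) and has regret at most $C\sqrt{dKn\log^3(n)/r}$ on every oblivious instance. Consequently, if $S\ge C(d^2+K\log n)\log^2n$, then*
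$$R^*(n,S)\le C\sqrt{Kn\Big(1+\frac{dK}{S}\Big)}\,\log^{5/2}n .$$

**Theorem 3 (Bayes lower bound).** *Let $\sigma_0^2=1/(128\log(4K))$, $n\ge C(dK)^4$, and $S+K\log n\le c\,dK$. There is a Gaussian environment in which every $S$-bit agent has Bayes regret*
$$R(n)\ge c\,K\sqrt{\frac{dn}{S+K\log n}} .$$

### 6.1 Discussion

When Theorems 1 and 2 both apply and $S\le dK$, they give
$$S\cdot R^*(n,S)^2=\tilde\Theta(dK^2n).$$
If $K\ge d^2$ and $n\ge d^3K$, the minimax regret is determined up to logarithmic factors for every budget outside the window from $K/16$ to $O(K\log^3n)$.

With polylogarithmically many bits per arm, Theorem 1 forces regret $\tilde\Omega(\sqrt{dKn})$. This is the usual rate for a model with a separate $d$-dimensional parameter for each arm. So the worst-case benefit of sharing $\theta$ is lost, even though the agent has room for all $d+K$ parameters to high precision.

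In the environment of Theorem 3, RoLinUCB has Bayes regret $O(\sqrt{Kn}\log n)$. An agent with the same guarantee in all such environments needs $S+K\log n=\Omega(dK/\log^2n)$. Thus, for $d\ge C\log^3n$, the storage of RoLinUCB cannot be reduced by more than logarithmic factors without weakening its guarantee. Theorem 3 is proved in Appendix B.

### 6.2 Proof of Theorem 1

The first lemma says that a short summary of a sign matrix is of little help with a column chosen afterwards.

**Lemma 1.** *Let $B$ be uniform on $\{\pm1\}^{m\times k}$, let $W$ take at most $2^S$ values, and let $J$ be uniform on $[k]$ and independent of $(B,W)$. Fix numbers $w_{il}\ge0$ and let $\Delta_i=w_{iJ}B_{iJ}$. An observer is given $(W,J)$. At most $n_0$ times, it adaptively chooses an index $i$ and sees $\Delta_i$ plus fresh $\mathcal N(0,1)$ noise. It then outputs $\pi\in[0,1]^m$. For every $\varepsilon>0$,*
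$$\sum_{i=1}^m\mathbb E[\Delta_i^+-\pi_i\Delta_i]\ \ge\ \frac12\sum_{i=1}^m\mathbb E\big[w_{iJ}\mathbf 1\{w_{iJ}\le\varepsilon\}\big]-\frac\varepsilon2\sqrt{m\Big(\frac{2S}k+n_0\varepsilon^2\Big)} .$$

*Proof.* Condition on all entries $B_{il}$ with $w_{il}>\varepsilon$. Let $Z_l$ be the remaining entries of column $l$. The $Z_l$ are independent, so their mutual informations with $W$, in nats, satisfy $\sum_lI(Z_l;W)\le S$.

Now fix $J=l$, and let $Y$ be everything the observer sees. Given the past, each observation is the sum of a known constant, a term of magnitude at most $\varepsilon$, and standard Gaussian noise. The chain rule gives $I(Z_l;Y)\le I(Z_l;W)+n_0\varepsilon^2/2$.

For $i$ with $w_{il}\le\varepsilon$, let $\beta_i=\mathbb E[B_{il}\mid Y]$. Pinsker's inequality and the independence of the entries give
$$\sum_i\mathbb E\beta_i^2\le2\sum_iI(B_{il};Y)\le2I(Z_l;W)+n_0\varepsilon^2 .$$
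Since $\mathbb E\beta_i=0$, we have $\mathbb E[\pi_i\beta_i]\le\frac12\mathbb E|\beta_i|$. Hence
$$\mathbb E[\Delta_i^+-\pi_i\Delta_i]\ge\tfrac12w_{il}-\tfrac\varepsilon2\mathbb E|\beta_i| .$$
For the other indices, $\Delta_i^+-\pi_i\Delta_i\ge0$. Sum over $i$, apply the Cauchy–Schwarz inequality, and average over $l$ using the concavity of the square root. ∎

**Masks and tests.** Let $m=K-1$ and call arm $K$ the *reference*. Given $k$ and $F$ with $kF\le d-1$, split the coordinates into one *control* coordinate and $F$ blocks of length $k$. Contexts are zero in any remaining coordinates. The corresponding parts of $\theta$ are $\theta_0\in\mathbb R$ and $\theta_1,\dots,\theta_F\in\mathbb R^k$.

Each arm has *masks* $a_{i1},\dots,a_{iF}\in\mathbb R^k$, and those of the reference are zero. At *stage* $j\in\{0,\dots,F\}$, arm $i$ with control $\psi$ has context
$$(\psi,0,\dots,0,a_{i,j+1},\dots,a_{iF}).$$
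Its mean reward is $\psi\theta_0+\nu_{ij}$, where
$$\nu_{ij}=v_i+\sum_{l>j}a_{il}^\top\theta_l,\qquad \Delta_{ij}:=\nu_{ij}-\nu_{i,j-1}=-a_{ij}^\top\theta_j. \tag{6}$$

A *test* of arm $i\le m$ with control $\psi$ lasts $T$ rounds. During it, the reference has control $0$ and the remaining arms have control $-1/2$. Suppose that none of the remaining arms is better than the reference, and that the mean of arm $i$ minus that of the reference is $\Delta$. If arm $i$ is pulled in a fraction $\pi$ of the test, the regret in the test is at least
$$T(\Delta^+-\pi\Delta). \tag{7}$$

**The random instance.** Let $k=1+\lfloor16S/m\rfloor$, and suppose first that $k\le d-1$. Set
$$F=\Big\lfloor\frac{d-1}k\Big\rfloor,\qquad T=\Big\lfloor\frac n{mF}\Big\rfloor\ge d^2,\qquad\varepsilon=\frac1{4\sqrt T}\le\frac1{4d}.$$
For $j\in[F]$, draw independent uniform $B^{(j)}\in\{\pm1\}^{m\times k}$ and $J_j\in[k]$. Let $\theta_0=1/2$ and $\theta_j=e_{J_j}/\sqrt{2F}$, where $e_l$ is the $l$-th basis vector, and let the rest of $\theta$ be zero. Let $a_{ij}$ be $-\varepsilon\sqrt{2F}$ times row $i$ of $B^{(j)}$. Then $\Delta_{ij}=\varepsilon B^{(j)}_{iJ_j}$. Finally, set $v_i=\sum_j\Delta_{ij}$ and $v_K=0$, so that every $\nu_{i0}$ is zero.

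There are $F$ phases. Phase $j$ uses stage $j$ and tests each arm $i\le m$ with control $-2\nu_{i,j-1}$. Leftover rounds have zero contexts.

We have $\|\theta\|^2=3/4$ and $|\nu_{ij}|\le F\varepsilon\le1/4$, which also bounds $v_i=\nu_{iF}$. Each context has squared norm at most $1/4+2kF^2\varepsilon^2\le1$. So every realization is an oblivious instance. In each test, the reference has mean $0$, the tested arm has mean $\Delta_{ij}$, and all other arms have mean at most $0$.

**Regret in one phase.** Fix $j$, and condition on $\omega$ and on $(B^{(l)},J_l)$ for all $l\ne j$. Let $W$ be the state of the agent at the start of phase $j$. Earlier contexts and means depend only on the masks and on $J_1,\dots,J_{j-1}$. Therefore $J_j$ is independent of $(B^{(j)},W)$.

During phase $j$, the contexts are constants. A pull of arm $i\le m$ returns a known constant plus $\Delta_{ij}$ plus noise, and a pull of the reference carries no information. Lemma 1 applies with $w_{il}=\varepsilon$ and $n_0=mT$. Since $2S/k\le m/8$ and $n_0\varepsilon^2=m/16$, (7) shows that the expected regret in the phase is at least $Tm\varepsilon/4$.

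Summing over the phases gives expected regret at least $Fm\sqrt T/16\ge c\sqrt{FKn}$. Some realization of the instance has at least this regret. Moreover, $F\ge d/(4k)\ge dK/(128(S+K))$.

For any $S$, we can also use the construction with $k=F=1$. The state at the start of the only phase is constant, so Lemma 1 applies with $S=0$ and gives regret $c\sqrt{Kn}$. This also covers the case $1+\lfloor16S/m\rfloor\ge d$, in which $dK/(S+K)\le32$. The first claim follows.

**Very small memory.** Let $\theta=e_1/2$ and $v_K=0$, and let $v_1,\dots,v_m$ be independent and uniform on $\{\pm1/4\}$. There are no masks. Each round is a one-round test, with control $0$, of an independent uniformly random arm in $[m]$.

Fix a round and $\omega$. Let $\pi_i$ indicate that the agent, in its current state, would pull arm $i$ if it were tested. Apply Lemma 1 with $k=1$, $n_0=0$, and $w_{i1}=\varepsilon=1/4$. The expected regret in the round is at least $\frac18(1-\sqrt{2S/m})$. This is at least $1/16$ when $S\le K/16\le m/8$. ∎

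### 6.3 Proof of Theorem 2

We analyze the agent that never gives up, and count giving up as a failure event. The next lemma is proved in Appendix A.

**Lemma 2.** *Fix an oblivious instance, a level $\ell$, and a sequence of offers, which may be empty in some rounds. There is an event $\mathcal E$ of probability $1-O(n^{-7})$ with the following properties.*

1. *On $\mathcal E$, every returned estimate satisfies $|\hat\mu_{i,t}-\mu_{i,t}|\le30\cdot2^{-\ell}$.*
2. *On $\mathcal E$, there are never more than $2r+\Lambda$ marked records.*
3. *The number $n_\ell$ of pulls by the predictor satisfies $\mathbb E[n_\ell\mathbf 1_{\mathcal E}]\le4^\ell H$, where $H=14\Lambda^3dK/r$.*

Give each level its own independent noise sequence, used when that level pulls. This does not change the law of the run. The state of a predictor changes only when it pulls. By induction over rounds, the offers to level $\ell$ are a function of the instance and of the coins and noise of levels below $\ell$. We may therefore condition on these offers and apply Lemma 2.

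The events of all levels hold together with probability $1-O(Ln^{-7})$. Gaps are at most $4$, so failures contribute $O(1)$ to the regret.

When all the events hold, the agent does not give up and no optimal arm is removed. Every arm that survives level $\ell$ has gap at most $120\cdot2^{-\ell}$. A pull by level $\ell$ thus costs at most $240\cdot2^{-\ell}$, and
$$R(n)\le\sum_{\ell=1}^L240\min\{2^{-\ell}n,\,2^\ell H\}+120\cdot2^{-L}n+O(1)=O(\sqrt{nH}).$$
This is the first claim. For the second, choose $r=\min\{d,\lfloor cS/(K\log^2n)\rfloor\}$ and use (5). ∎

## 7 Conclusions

Adding $K$ offsets to a $d$-dimensional linear bandit adds $K$ parameters, but using them efficiently takes about $dK$ bits. For oblivious instances with $K\ge d$ and $n\ge d^3K$, dividing this memory by a factor $f$ multiplies the minimax regret by $\sqrt f$, up to logarithms. This continues until the memory reaches about $d^2+K$.

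Several questions remain open. Our algorithm needs oblivious contexts, so we do not know whether Theorem 3 is tight at intermediate budgets. When $K<d^2$, we have no matching upper bound between $K$ and $d^2$ bits. The lower bounds of order $K\sqrt{dn/S}$ use contexts that change in phases, and i.i.d. contexts may need less memory. We have not optimized logarithmic factors or evaluated SketchElim empirically.

## Appendix A Analysis of One Predictor

This appendix proves Lemma 2. Identify a record by its arm and the round in which it is created. There are at most $K(n+1)\le2n^2$ possible records. Draw all their sketch matrices and marks, and all coins $\xi_t$, in advance.

Two properties of Algorithm 1 are used repeatedly.

* **(F1)** Pulls, expirations, and the matrices $M$ and $P$ do not depend on the rewards. Neither do the vectors $h$ and $u$ in (2).
* **(F2)** Pulls, expirations, and $P$ do not depend on the mark of a record until that record expires.

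### A.1 Accuracy of the Sketches

**Lemma 3.** *Let $U\subseteq\mathbb R^d$ be a fixed subspace of dimension at most $r+1$. With probability at least $1-e^{-\Lambda}$, a sketch matrix satisfies $\frac23\|z\|^2\le\|Gz\|^2\le\frac43\|z\|^2$ for all $z\in U$.*

*Proof.* Let $j=r+\Lambda$ and fix a unit vector $z$. With fully independent signs, $\|Gz\|^2-1$ is an average of $s$ independent centered variables of bounded sub-exponential norm. By Bernstein's inequality, its $2j$-th moment is at most $(C\sqrt{j/s})^{2j}$. This moment is the expectation of a polynomial of degree $4j$ in the signs, so it is the same under $4j$-wise independence.

For $C_1$ large enough, Markov's inequality gives $\Pr(|\|Gz\|^2-1|>1/6)\le100^{-j}$. Take a union bound over a $1/4$-net of the unit sphere of $U$ with at most $9^{r+1}$ points. The largest absolute value of a quadratic form on the sphere is at most twice that on the net. ∎

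The subspaces in (2) depend on past pulls, and those pulls depend on the sketches. The next lemma shows that this dependence is harmless.

**Lemma 4.** *With probability at least $1-2n^3e^{-\Lambda}$, in every round and for every current full record,*
$$\tfrac12\|z\|_{P_\circ^{-1}}^2\le\|GAz\|^2\le2\|z\|_{P_\circ^{-1}}^2\qquad\text{for all }z\in V+\operatorname{span}(h). \tag{8}$$

*Proof.* The *skeleton* of the predictor consists of $P$, $P_\circ$, the number of insertions in the epoch, the identities of the current records, and their lists of filling rounds. The pull in a round is determined by the offer, the skeleton, and the sketch matrices. The skeleton changes only at a filling pull or an expiration.

Fix a possible record $\rho$. Consider a *shadow run* with the same randomness, in which the value (2) of record $\rho$ is always replaced by zero. The skeletons of the shadow run are independent of the sketch matrix of $\rho$.

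We claim that the two runs have the same skeleton until the real run discards $\rho$. Suppose that the skeletons agree at the start of round $t$. The runs act differently only if the real run probes $\rho$. In that case all offered records are full, so neither run makes a filling pull. If $\xi_t=0$, neither skeleton changes. If $\xi_t=1$, the real run discards $\rho$. This proves the claim.

So whenever $\rho$ is current and full in round $t$, the subspace $A(V+\operatorname{span}(h))$ equals its counterpart in the shadow run. Apply Lemma 3 to that counterpart, use (1), and take a union bound over $\rho$ and $t$. ∎

### A.2 Comparison of $P$ and $M$

**Lemma 5.** *With probability at least $1-2n^3e^{-\Lambda/2}$, we have $P\preceq4M$ in all rounds.*

*Proof.* Condition on all marks and sketch matrices, and let a subscript $t$ denote the value after round $t$. If round $t$ probes a marked record, let $g_t=\sqrt\gamma\,h$, where $\gamma$ is the weight that an insertion would use. Otherwise let $g_t=0$. Then $g_t$ is determined by $\xi_1,\dots,\xi_{t-1}$, and $\|g_t\|_{P_{t-1}^{-1}}^2\le1/\Lambda$. Since $q\gamma\le1$,
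$$P_t=I_d+\sum_{j\le t}\xi_jg_jg_j^\top,\qquad \tilde M_t:=I_d+q\sum_{j\le t}g_jg_j^\top\preceq M_t .$$

Define $Y_t=P_t^{-1/2}(P_t-2\tilde M_t)P_t^{-1/2}$. We pass from $Y_{t-1}$ to $Y_t$ in two steps.

First keep the old normalization. Let $z=P_{t-1}^{-1/2}g_t$ and $Y'=Y_{t-1}+(\xi_t-2q)zz^\top$. For $a\in[0,1]$,
$$\mathbb Ee^{a(\xi_t-2q)}\le e^{q(e^a-1-2a)}\le1 .$$
The eigenvalues of $\Lambda zz^\top$ lie in $[0,1]$. The Golden–Thompson inequality, $\operatorname{tr}e^{X+X'}\le\operatorname{tr}(e^Xe^{X'})$ for symmetric $X,X'$, therefore gives
$$\mathbb E[\operatorname{tr}e^{\Lambda Y'}\mid\xi_1,\dots,\xi_{t-1}]\le\operatorname{tr}e^{\Lambda Y_{t-1}} .$$

Next, $Y_t=\Gamma Y'\Gamma^\top$ with $\Gamma=P_t^{-1/2}P_{t-1}^{1/2}$, and $\|\Gamma\|\le1$. Let $Y'_+$ be the positive part of $Y'$. Then $Y_t\preceq\Gamma Y'_+\Gamma^\top$, and the ordered eigenvalues of the right side are at most those of $Y'_+$. Hence
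$$\operatorname{tr}e^{\Lambda Y_t}\le\operatorname{tr}e^{\Lambda Y'_+}\le\operatorname{tr}e^{\Lambda Y'}+d .$$

It follows that $\mathbb E\operatorname{tr}e^{\Lambda Y_t}\le d(t+1)\le2n^2$. By Markov's inequality and a union bound, $Y_t\preceq\frac12I_d$ for all $t$ with the stated probability. This is equivalent to $P_t\preceq4\tilde M_t$. ∎

### A.3 Number of Marks and Pulls

By (F2), we may reveal a mark only when its record expires. In any fixed round, the marks of the $K$ current records are then still independent $\mathrm{Bernoulli}(r/K)$ variables. By a Chernoff bound, their sum exceeds $2r+\Lambda$ with probability at most $e^{-\Lambda}$. Also, a given record is probed more than $N$ times with probability at most $(1-q)^N\le e^{-\Lambda}$.

Let $\mathcal E_0$ be the event that neither of these ever happens and that the conclusions of Lemmas 4 and 5 hold. It has probability $1-O(n^{-7})$ and does not depend on the noise. It implies part 2 of Lemma 2.

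We next show that on $\mathcal E_0$ every probe has $\|h\|_{P^{-1}}^2>1/N$. Let $\phi=P^{-1}h$ and $u'=(P-P_\circ)\phi\in V$. Then $h-u'=P_\circ\phi$. Since $0\preceq P-P_\circ\preceq P$, we have $\|u'\|_{P^{-1}}^2\le\phi^\top(P-P_\circ)\phi$. By (2) and (8),
$$\frac2N<\tau_{i,t}^2\le2\phi^\top P_\circ\phi+\phi^\top(P-P_\circ)\phi\le2\|h\|_{P^{-1}}^2 .$$

Call an expiration *large* if $\|h\|_{P^{-1}}^2>1/N$. At a large expiration of a marked record, the weight $4^\ell$ is not allowed, so $\gamma\|h\|_{P^{-1}}^2>1/(2\Lambda)$. The insertion then increases $\log\det P$ by at least $1/(3\Lambda)$. By (4), $\log\det P\le d\Lambda$. So every run has at most $3d\Lambda^2$ such insertions.

Whether an expiration is large is determined before its mark is revealed. The expected number of large expirations is therefore at most $3d\Lambda^2K/r$.

On $\mathcal E_0$, all expirations are large and there are at most $1+3d\Lambda^2/r$ epochs. The start of an epoch creates $K$ records, and any other expiration creates one. Each record receives at most $2N$ pulls. Thus
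$$\mathbb E[n_\ell\mathbf 1_{\mathcal E_0}]\le2N\Big(K+\frac{6d\Lambda^2K}r\Big)\le14\cdot4^\ell\Lambda^3\frac{dK}r .$$
This gives part 3 for any $\mathcal E\subseteq\mathcal E_0$.

### A.4 Accuracy of the Estimates

Condition on all sketch matrices, marks, and coins, and suppose that $\mathcal E_0$ holds. By (F1), the pulls are now fixed and their noise terms are independent standard Gaussians.

No reward is clipped, except with probability $2ne^{-\Lambda}$. Each rounded observation of arm $i$ is then $x^\top\theta+v_i+\eta_t$, where $|\eta_t-\epsilon_t|\le2/n$.

Consider a returned estimate, and let $\bar\eta$ be the average of $\eta_t$ over the filling pulls of its record. By (3), up to a rounding error of at most $2/n$,
$$\hat\mu_{i,t}-\mu_{i,t}=\bar\eta+(h-u)^\top(\hat\theta_\circ-\theta)+u^\top(\hat\theta-\theta). \tag{9}$$
Since $\tau_{i,t}^2\le2/N$, (8) and Lemma 5 give
$$\|h-u\|_{M_\circ^{-1}}\le4/\sqrt N,\qquad\|u\|_{M^{-1}}\le3/\sqrt N. \tag{10}$$

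For any fixed $z$,
$$z^\top(\hat\theta-\theta)=-z^\top M^{-1}\theta+\sum_j\alpha_j(\eta_j-\bar\eta_{\rho(j)}),\qquad\alpha_j=z^\top M^{-1}h_j .$$
The sum is over past probes of marked records, and $\rho(j)$ is the record probed in round $j$. The first term has magnitude at most $\|z\|_{M^{-1}}$, and $\sum_j\alpha_j^2\le\|z\|_{M^{-1}}^2$.

A record $\rho$ is probed at most $N$ times. So the squared coefficients of its $N$ filling noise terms sum to
$$\frac1N\Big(\sum_{j:\rho(j)=\rho}\alpha_j\Big)^2\le\sum_{j:\rho(j)=\rho}\alpha_j^2 .$$
Hence the sum over $j$ is a linear form in $(\eta_t)$ whose coefficient vector has norm at most $\sqrt2\|z\|_{M^{-1}}$. The same statements hold for $\hat\theta_\circ$ and $M_\circ$.

By (10), the right side of (9) is a constant of magnitude at most $7/\sqrt N$ plus a fixed linear form in $(\eta_t)$ with coefficient norm at most $11/\sqrt N$. Apply the Gaussian tail bound to its part in $(\epsilon_t)$ and the Cauchy–Schwarz inequality to its part in $(\eta_t-\epsilon_t)$. Except with probability $2e^{-\Lambda}$,
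$$|\hat\mu_{i,t}-\mu_{i,t}|\le\frac{7+11\sqrt{2\Lambda}+22/\sqrt n}{\sqrt N}+\frac2n\le30\cdot2^{-\ell}.$$
The last step uses $\Lambda\ge14$ and $2^{-\ell}\ge1/(2\sqrt n)$. A union bound over the at most $n^2$ estimates defines $\mathcal E\subseteq\mathcal E_0$ and proves part 1. ∎

## Appendix B Proof of Theorem 3

We use the masks and tests of Section 6.2, with two changes. The environment does not know the parameters, so it must estimate the controls. The offsets must also be independent of $\theta$, which we handle by a change of measure.

### B.1 The Environment

For independent $Z\sim\mathcal N(0,1)$ and $Z'\sim\mathcal N(0,I_k)$, let $\zeta=|Z|\,\|Z'\|/\sqrt k$. The probability that $\|Z'\|/\sqrt k\in[1/2,2]$ is bounded below uniformly in $k$. So there is an absolute constant $\kappa\in(0,1)$ with $\mathbb E[\zeta\mathbf 1\{\zeta\le1\}]\ge\kappa$ for all $k$.

Let $C_2\ge4$ be a large absolute integer, $m=K-1$, and $S'=S+K\log_2(n+1)$. Set
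$$k=\Big\lceil\frac{16S'}{\kappa^2m}\Big\rceil,\quad F=\Big\lfloor\frac{d-1}k\Big\rfloor,\quad T=\Big\lfloor\frac n{(3C_2+1)mF}\Big\rfloor,\quad\varepsilon=\frac\kappa{\sqrt{8T}} .$$
The assumptions ensure that $k\le d-1$ and $T\ge1$.

The masks $a_{ij}$, for $i\le m$, are independent $\mathcal N(0,\varepsilon^2I_k/k)$. If $\sum_{i,j}\|a_{ij}\|^2>1/2$, the environment shows zero contexts throughout. We will count regret only on an event that excludes this case, so in the analysis we let the construction run for all masks.

A *measurement* of an arm with control $\psi\in\{0,1/2\}$ lasts $C_2T$ rounds, during which every other arm has control $-1/2$. Its result is the average reward in these rounds, whichever arms the agent pulls. Phase $j\in[F]$ has two parts.

1. At stage $j-1$, make three measurements for each $i\le m$: arm $i$ with control $0$, the reference with control $0$, and the reference with control $1/2$. Call the results $Y_1,Y_2,Y_3$. Let $\tilde\theta_0$ be $2(Y_3-Y_2)$ clipped to $[1,2]$. Let $\psi_{ij}$ be $(Y_2-Y_1)/\tilde\theta_0$, clipped to $[-1/2,1/2]$ and rounded toward zero to a multiple of $1/n$.
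2. At stage $j$, test each arm $i\le m$ with control $\psi_{ij}$.

Leftover rounds have zero contexts. All contexts have norm at most $1$ and depend only on the masks and past rewards. So this is a Gaussian environment.

### B.2 Change of Measure

Let $\mathbb P$ be the law of the interaction. Let $\mathbb Q$ be the law in which $\nu_{10},\dots,\nu_{K0}$, rather than $v_1,\dots,v_K$, are i.i.d. $\mathcal N(0,\sigma_0^2)$ and independent of $\theta$ and the masks. The offsets are then $v_i=\nu_{iF}$, as given by (6). Define
$$\mathcal G_0=\Big\{\theta_0\in[1,2],\ \max_i|\nu_{i0}|\le\tfrac18\Big\},\qquad\mathcal G_1=\Big\{\sum_{i,j}\|a_{ij}\|^2\le\tfrac12,\ \sum_{i,j}|\Delta_{ij}|\le\sigma_0^2\Big\}.$$

These events are independent under $\mathbb Q$. The choice of $\sigma_0$ gives $\mathbb Q(\mathcal G_0)\ge1/20$. Since $\mathbb E\|a_{ij}\|^2=\mathbb E\Delta_{ij}^2=\varepsilon^2$, Markov's inequality and $n\ge C(dK)^4$ give
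$$\mathbb Q(\mathcal G_1^c)\le2mF\varepsilon^2+mF\varepsilon/\sigma_0^2\le(\kappa/16)^2. \tag{11}$$

On $\mathcal G_0\cap\mathcal G_1$, every $|\nu_{ij}|$ is at most $1/4$, and
$$\frac{d\mathbb P}{d\mathbb Q}=\exp\Big(\sum_i\frac{\nu_{i0}^2-\nu_{iF}^2}{2\sigma_0^2}\Big)\ge\exp\Big(-\sum_{i,j}\frac{|\Delta_{ij}|}{4\sigma_0^2}\Big)\ge\frac12 .$$
Let $\mathcal R\ge0$ be the sum of the gaps of the pulled arms, and let $\mathbb E'$ denote expectation under $\mathbb Q(\cdot\mid\mathcal G_0)$. Then
$$R(n)\ge\tfrac1{40}\,\mathbb E'[\mathcal R\mathbf 1_{\mathcal G_1}]. \tag{12}$$

### B.3 Regret in the Tests

Let $\pi_{ij}$ be the fraction of test $(i,j)$ in which arm $i$ is pulled. Let $X_{ij}=\Delta_{ij}^+-\pi_{ij}\Delta_{ij}$, which lies in $[0,|\Delta_{ij}|]$.

Fix $j$ and work under $\mathbb Q$. Generate $\theta_j$ as $\|\theta_j\|Oe_J$, where the norm, a uniformly random orthogonal matrix $O$, and a uniform $J\in[k]$ are independent. Given the norm and $O$, the matrix with rows $-\|\theta_j\|a_{ij}^\top O$ has i.i.d. centered Gaussian entries. Write these as $w_{il}B_{il}$, with magnitudes $w_{il}$ and independent uniform signs $B_{il}$. Then $\Delta_{ij}=w_{iJ}B_{iJ}$, and $w_{iJ}$ has the law of $\varepsilon\zeta$.

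Condition on $\omega$, $\theta_0$, all $\nu_{i0}$, $\|\theta_j\|$, $O$, all $w_{il}$, and the masks and parameters of the other blocks. Let $W$ consist of the state of the agent after the first part of phase $j$, together with the controls $\psi_{1j},\dots,\psi_{mj}$. The controls are included because the agent can influence them and so use them as memory. The variable $W$ takes at most $2^{S'}$ values.

No context or mean up to that time involves $J$. Thus $J$ is independent of $(B,W)$. During the tests, the contexts are functions of $W$, and the rewards have the form required by Lemma 1 after known constants are subtracted. Apply the lemma with $n_0=mT$, and note that $2S'/k+mT\varepsilon^2\le\kappa^2m/4$. Averaging over the conditioning gives
$$\sum_{i=1}^m\mathbb E'X_{ij}\ge\kappa m\varepsilon/4. \tag{13}$$

### B.4 Errors in the Measurements

Work on $\mathcal G_0\cap\mathcal G_1$. In a measurement, the measured arm is optimal. The result therefore differs from its mean by at most
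$$\frac{\text{regret in the measurement}}{C_2T}+|\bar\epsilon|,$$
where $\bar\epsilon$ is the average noise in the measurement.

Let $E_{ij}$ be the sum of the three absolute errors for $(i,j)$. The ideal control $\psi^*=(\nu_{K0}-\nu_{i,j-1})/\theta_0$ lies in $[-1/2,1/2]$, and $\theta_0\in[1,2]$. So neither clipping step increases an error. Since $|\nu_{K0}-\nu_{i,j-1}|\le1/2$,
$$|\psi_{ij}-\psi^*|\le|(Y_2-Y_1)-(\nu_{K0}-\nu_{i,j-1})|+\tfrac12|\tilde\theta_0-\theta_0|+\tfrac1n\le2E_{ij}+\tfrac1n .$$

In the test, the mean of arm $i$ minus that of the reference is thus within $4E_{ij}+2/n$ of $\Delta_{ij}$. No other arm is better than the reference. The map $\Delta\mapsto\Delta^+-\pi\Delta$ is 1-Lipschitz, so by (7) the regret in the test is at least $T(X_{ij}-4E_{ij}-2/n)$.

Sum over the tests and add the regret in the measurements. Because $C_2\ge4$, the latter covers its own contribution to the errors. We obtain
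$$\mathcal R\ge T\sum_{i,j}X_{ij}-4T\sum|\bar\epsilon|-2,$$
where the second sum is over all $3mF$ measurements.

We have $\mathbb E'|\bar\epsilon|\le(C_2T)^{-1/2}$. By (11) and the Cauchy–Schwarz inequality, $\mathbb E'[X_{ij}\mathbf 1_{\mathcal G_1^c}]\le\kappa\varepsilon/16$. Together with (13),
$$\mathbb E'[\mathcal R\mathbf 1_{\mathcal G_1}]\ge TmF\varepsilon\Big(\frac\kappa4-\frac\kappa{16}-\frac{12\sqrt8}{\kappa\sqrt{C_2}}\Big)-2 .$$

Choose $C_2$ so that the bracket is at least $\kappa/8$, and then choose the constant $C$ in the theorem large enough. The right side is at least $c\sqrt{FKn}$. Since $F\ge d/(4k)\ge c\,dK/(S+K\log n)$, the theorem follows from (12). ∎
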